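\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MLab}{\texttt{M-lab}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Neural Collapse in Multi-label Learning:\\ Exact Conditions, Stability, and Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which training sets produce multi-label neural collapse (\MLab~NC) in the unconstrained feature model with the pick-all-labels loss. Li, Li, Wang and Qu proved that the classifier is a simplex equiangular tight frame (ETF), and that features are scaled tag-wise averages, when all label sets of the same size are equally frequent. We replace this hypothesis by a necessary and sufficient condition. If the label sets of each size form a $2$-design, collapse holds whenever the minimizer is nonzero. For every other training set, collapse occurs at only finitely many regularization levels, and the classifier fails to be an ETF for almost all penalties. We bound the distance from collapse above and below by an explicit design defect. We also settle the conjecture that tag-wise averaging survives imbalance among single-label samples: with balanced pairs, it fails at small positive weight decay $\lambda$, but holds as $\lambda\to0$ with the sharp rate $1/\log(1/\lambda)$. The results hold for $K$ labels in every feature dimension $d\ge K-1$, where the landscape is also benign.
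\end{abstract}

\tableofcontents

\section{Introduction}

Deep classifiers trained far past zero error tend to develop a rigid last layer. The features of each class concentrate at one point, these points form a regular simplex, and the classifier aligns with them. This is \emph{neural collapse} (NC) \cite{papyan}. For balanced multi-class data it describes the global minimizers of the unconstrained feature model (UFM), in which the features are free variables \cite{mixon,fang,zhu}.

Li, Li, Wang and Qu \cite{li} found the counterpart for multi-label (\MLab) learning. The classifier is still a simplex ETF, and each feature is a multiple of the sum of the classifiers of its tags. Their theorem assumes that if one set of $m$ labels occurs, then all $\binom Km$ such sets occur equally often. Their experiments suggest that much less is needed. They also conjectured that tag-wise averaging persists when the single-label samples are imbalanced. This paper identifies the balance that is needed and describes what happens without it.

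\paragraph{Our contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Exact conditions for \MLab~NC.} Theorem~\ref{thm:main} gives a necessary and sufficient condition, valid for every training set and all penalties. It yields a dichotomy governed by $2$-designs. As few as $K$ distinct label sets can replace the $\binom Km$ required in \cite{li}.
\item \textbf{Stability.} Theorem~\ref{thm:stable} bounds the distance from \MLab~NC on both sides in terms of the defect in this condition. The constant in the upper bound stays below $4K$ as the weight decay vanishes.
\item \textbf{The scaled-average conjecture.} Theorem~\ref{thm:limit} shows that the conjecture is false as an identity, even with arbitrary weights on the tags. With balanced pairs it is true in the limit of vanishing weight decay. We find the limiting geometry and the exact rate.
\item \textbf{Landscape.} Theorem~\ref{thm:land} extends the strict saddle property to all training sets and to $d=K-1$, the smallest dimension that contains a simplex ETF.
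\end{itemize}

\paragraph{Related works on multi-label learning.}
The pick-all-labels reduction is studied in \cite{menon}. Three works after \cite{li} are closest to ours.

Zhao, Behnia, Vakilian and Thrampoulidis \cite{zhao} treat soft labels with vanishing regularization. They reduce the limit to a nuclear-norm margin problem, show that the centered support matrix solves it under full symmetry, and propose that matrix as a proxy in general.

Du, He and Su \cite{du} obtain an ETF classifier for soft targets invariant under a $2$-transitive group, in a norm-constrained model without bias. For multi-hot targets such invariance implies our design condition. The converse is far from true, since almost all Steiner triple systems have no nontrivial automorphism \cite{babai}.

Ma, Yang, Li and Hui \cite{ma} give a spectral lower bound for the loss under general label counts. They also state an exact tag-wise formula for imbalanced data, as a resolution of the conjecture in \cite{li}. Section~\ref{sec:examples} gives a counterexample to that formula.

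\paragraph{Related works on neural collapse.}
For imbalanced multi-class data, Fang et al.\ \cite{fang} discovered minority collapse, and Hong and Ling \cite{hong} analyzed the regularized cross-entropy model. Thrampoulidis et al.\ \cite{seli} proved the simplex-encoded-labels interpolation (SELI) geometry for two class sizes. For general class sizes it has been used as a proxy \cite{transient}; the single-label case of Theorem~\ref{thm:limit}(b) proves it. The dual certificate that we use for that theorem comes from \cite{seli,zhao}.

Benign landscapes were proved for $d>K$ in \cite{zhu,li} and for multi-class data with $d=K$ in \cite{gu}. Du et al.\ \cite{du} exclude spurious local minima in their model for $d\ge K$. The spectral-norm test for global optimality and the uniqueness of the optimal logits are standard \cite{haeffele,zhu,hong,du}. We include short proofs of both.

\paragraph{Basic notations.}
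We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the trace inner product. The all-ones vector is $\one$, and $\Pi=I_K-\frac1K\one\one^\top$. A vector or matrix $X$ is \emph{centered} if $\Pi X=X$. The rows of $W$, viewed as column vectors, are $w^1,\dots,w^K$. The softmax map is $p(\cdot)$.

\paragraph{Paper organization.}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works through examples, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Notations for multi-label dataset.}
There are $K\ge3$ labels and $N$ samples. Sample $i$ carries a nonempty proper subset $S_i\subset[K]$, with indicator vector $y_i$ and \emph{multiplicity} $m_i=|S_i|$. Put $Y=[y_1\cdots y_N]$, $\bar y_i=\Pi y_i$ and $\bar Y=\Pi Y$. For $1\le m\le K-1$ define
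\[
a_m=\sum_{i:\,m_i=m}y_i,\qquad A_m=\sum_{i:\,m_i=m}y_iy_i^\top,\qquad\text{and let}\qquad \Sigma=\bar Y\bar Y^\top=\sum_m\Pi A_m\Pi .
\]
Thus $a_m$ counts labels and $A_m$ counts co-occurrences within multiplicity $m$. No balance is assumed.

\paragraph{The ``pick-all-labels'' loss.}
Summing the cross-entropy over the tags of a sample gives
\[
\mathcal L(z,y_i)=-\sum_{k\in S_i}\log p_k(z),\qquad \nabla_z\mathcal L(z,y_i)=m_i\,p(z)-y_i .
\]

\paragraph{Optimization under the UFM.}
We study the same objective as \cite{li}.

\begin{definition}[Training loss]
For $W\in\R^{K\times d}$, $H=[h_1\cdots h_N]\in\R^{d\times N}$, $b\in\R^K$ and penalties $\lambda_W,\lambda_H,\lambda_b>0$, let
\begin{equation}\label{eq:f}
f(W,H,b)=\frac1N\sum_{i=1}^N\mathcal L(Wh_i+b,y_i)+\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2+\lambda_b\|b\|^2 .
\end{equation}
\end{definition}

The function $f$ is coercive, so it has a global minimizer. Two combinations of the penalties control the geometry:
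\[
\tau=2N\sqrt{\lambda_W\lambda_H},\qquad \beta=\frac1{2N\lambda_b}.
\]
The \emph{bias-free model}, in which $b$ is fixed at $0$, corresponds to $\beta=0$.

\section{Main Results}\label{sec:results}

\subsection{Multi-label Neural Collapse and Designs}

The classifier $W$ is a \emph{simplex ETF} if $WW^\top$ is a positive multiple of $\Pi$. Following \cite[Theorem~1]{li}, we say that $(W,H,b)$ satisfies \emph{\MLab~NC} if $W$ is a simplex ETF, $b=0$, and there are constants $C_m>0$ such that
\[
h_i=C_{m_i}\sum_{k\in S_i}w^k\qquad\text{for all } i .
\]

\begin{definition}[Design]
Multiplicity $m$ \emph{is a design} if, among the samples of multiplicity $m$, all labels occur equally often and all pairs of distinct labels occur together equally often.
\end{definition}

For $m=1$ this is class balance. For $m\ge2$ it is the usual notion of a $2$-design, with repeated blocks allowed. A multiplicity with no samples counts as a design.

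For $t>0$, let $\delta_m(t)>0$ and $\gamma_m(t)$ be defined by
\begin{equation}\label{eq:delta}
\delta_m\Bigl(1+\frac mK\bigl(e^{\delta_m}-1\bigr)\Bigr)=t,\qquad
\gamma_m=\frac{\delta_m}{t}=\frac{K}{me^{\delta_m}+K-m}.
\end{equation}
As $t$ runs over $(0,\infty)$, each $\gamma_m$ decreases continuously from $1$ to $0$.

\subsection{Global Optimality \& Benign Landscape Under UFM}

\subsubsection{Exact Conditions for \MLab~NC}

\begin{theorem}[\textbf{Characterization of \MLab~NC}]\label{thm:main}
Let $d\ge K-1$ and let the training set be arbitrary.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The global minimizer of \eqref{eq:f} is unique up to $(W,H)\mapsto(WU,U^\top H)$ with $U$ orthogonal. Samples with the same label set have the same feature.
\item The minimizer satisfies \MLab~NC if and only if there is $t>0$ such that
\begin{equation}\label{eq:crit}
\sum_m\gamma_m(t)^2\,\Pi A_m\Pi=\tau^2\Pi\qquad\text{and}\qquad\sum_m\gamma_m(t)\,\Pi a_m=0 .
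\end{equation}
In that case $WW^\top=2N\lambda_Ht\,\Pi$ and $C_m=\gamma_m(t)/(2N\lambda_H)$.
\item Suppose that every multiplicity is a design, and let $\tau_*^2=\sum_i\frac{m_i(K-m_i)}{K(K-1)}$. Then the minimizer satisfies \MLab~NC if $\tau<\tau_*$, and it is zero if $\tau\ge\tau_*$.
\item Suppose that some multiplicity is not a design. Then \MLab~NC holds for at most finitely many values of $\tau$. Moreover, the set of $(\lambda_W,\lambda_H,\lambda_b)$ for which the optimal classifier is a simplex ETF has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}.

\paragraph{Only labels and pairs matter.}
The data in \cite{li} are complete designs, so part (c) contains their global optimality theorem. It also supplies the threshold $\tau<\tau_*$, which is implicit there. The counts of triples and larger subsets play no role, and single-label samples need not be present.

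\paragraph{Tag-wise average coefficients.}
In \cite{li} the constants $C_m$ are described by a coupled nonlinear system. Here they all come from the unique root $t$ of one monotone equation, the trace of the first identity in \eqref{eq:crit}:
\begin{equation}\label{eq:scalar}
\sum_i\gamma_{m_i}(t)^2\,\frac{m_i(K-m_i)}{K(K-1)}=\tau^2 .
\end{equation}

\subsubsection{Stability of \MLab~NC}

For $t>0$, we measure the failure of \eqref{eq:crit} by
\[
\varepsilon_2=\Bigl\|\frac1{\tau^2}\sum_m\gamma_m(t)^2\Pi A_m\Pi-\Pi\Bigr\|_F,\qquad
\varepsilon_1=\frac1{\tau\sqrt N}\Bigl\|\sum_m\gamma_m(t)\Pi a_m\Bigr\|,\qquad
\varepsilon=\varepsilon_1+\varepsilon_2 .
\]
These numbers are computed from the label counts, without solving \eqref{eq:f}. We measure the distance of a minimizer from collapse by
\[
\eta=\Bigl(\Bigl\|\frac{WW^\top}{2N\lambda_Ht}-\Pi\Bigr\|_F^2+\frac{N\|b\|^2}{t^2\tau^2}\Bigr)^{1/2}.
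\]

\begin{theorem}[\textbf{Two-sided stability}]\label{thm:stable}
Let $d\ge K-1$, let $(W,H,b)$ be a global minimizer, and let $t>0$. Put $\Lambda=K(3+1/\delta_1(t))$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item We have $\eta\ge\min\{1,\varepsilon_2/5\}$ and $\eta\ge\varepsilon_1/(\sqrt2+2\lambda_bt)$.
\item If $\varepsilon<1/(4\Lambda)$, then $\eta\le2\Lambda\varepsilon$.
\item The matrix $H^\circ$ with columns $\frac{\gamma_{m_i}(t)}{2N\lambda_H}\sum_{k\in S_i}w^k$ satisfies $\|H-H^\circ\|_F\le\sqrt2\,\eta\,\|H\|$.
\end{enumerate}
\end{theorem}

The natural choice of $t$ is the root of \eqref{eq:scalar}, which tends to infinity as $\tau\to0$. For $t\ge2$ we have $\delta_1\ge1$. Hence, if $\varepsilon<1/(16K)$,
\[
\varepsilon_2/5\le\eta\le8K(\varepsilon_1+\varepsilon_2).
\]
These constants depend neither on $N$ nor on the penalties. The proof is in Appendix~\ref{app:stable}.

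\subsubsection{Imbalanced Data with Vanishing Weight Decay}

We now fix the data and let $\tau\to0$ with $\beta\tau=\sqrt{\lambda_W\lambda_H}/\lambda_b$ bounded. This covers a common penalty $\lambda\to0$, a fixed $\lambda_b$, and the bias-free model. Put $L=\log(1/\tau)$. Let $h_S$ be the optimal feature of a label set $S$ in the data, and let $h_{\{k\}}$ be that of a single label. Implied constants depend only on the data and on the bound for $\beta\tau$.

\begin{theorem}[\textbf{Limiting geometry and tag-wise averages}]\label{thm:limit}
Let $d\ge K-1$. Along any such sequence of penalties, the global minimizers satisfy the following.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $WW^\top/\|W\|_F^2\to\Pi/(K-1)$ if and only if $\Sigma$ is a multiple of $\Pi$.
\item Suppose that every label occurs alone at least once, and that all pairs of labels co-occur equally often in the whole training set. The label frequencies may be arbitrary. Then
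\begin{equation}\label{eq:limit}
WH=L\bar Y+O(1),\qquad\sqrt{\lambda_W/\lambda_H}\;WW^\top=L\,\Sigma^{1/2}+O(1),
\end{equation}
and every label set $S$ in the data satisfies
\[
\Bigl\|h_S-\sum_{k\in S}h_{\{k\}}\Bigr\|=O(1/L)\,\|h_S\| .
\]
\item In the setting of \textup{(b)}, suppose that $|S|\ge2$ and that two labels outside $S$ have different frequencies. Then there is $c>0$ such that, for all small $\tau$,
\[
\operatorname{dist}\bigl(h_S,\ \operatorname{span}\{h_{\{k\}}:k\in S\}\bigr)\ge\frac cL\,\|h_S\| ,
\]
and $h_S$ is not a multiple of $\sum_{k\in S}w^k$.
\end{enumerate}
\end{theorem}

\paragraph{The scaled-average conjecture.}
Take the data of \cite{li} and change the single-label counts to arbitrary positive integers. The hypothesis of (b) still holds, and this is the situation of the conjecture in \cite[Section~5]{li}. By (c), no choice of weights makes the conjectured identity exact in general. By (b), it holds in the limit with all weights equal to one, although the classifier need not approach an ETF. The proof is in Appendix~\ref{app:limit}.

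\subsubsection{Proof Ideas and Comparison with the Balanced Case}

The proof in \cite{li} builds a chain of lower bounds that are all tight for balanced data. Such a chain does not locate the minimizer when it is not tight. We work instead with the residuals $r_i=y_i-m_ip(Wh_i+b)$. For a classifier of rank $K-1$, optimality says that the residuals form a tight frame of $\one^\perp$. For an ETF classifier with zero bias, they must equal $\gamma_{m_i}\bar y_i$. Together with the bias equation, this gives \eqref{eq:crit}. Three further arguments give the rest.
\begin{itemize}[leftmargin=*]
\item Defects of different multiplicities might cancel each other or be absorbed by the bias. We rule this out by continuing the minimizer analytically in the penalties and using the linear independence of the functions $\gamma_m^2$.
\item The curvature of the loss degenerates as $\tau\to0$, but only as fast as the residuals shrink. A monotonicity identity exploits this to give uniform stability.
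\item For balanced pairs, $(\Sigma^\dagger)^{1/2}$ is a graph Laplacian whose entries are monotone in the label frequencies. The signs of the entries give the limit, and their monotonicity gives the lower bound on the rate.
\end{itemize}

\subsubsection{Nonconvex Landscape Analysis}

\begin{theorem}[\textbf{Benign landscape}]\label{thm:land}
Let $d\ge K-1$ and let the training set be arbitrary. At every critical point of $f$ that is not a global minimizer, the Hessian has a negative eigenvalue.
\end{theorem}

The descent direction is that of Zhu et al.\ \cite{zhu}, which requires a null vector of $W$. The one additional observation is that a non-optimal critical point has rank at most $K-2$. See Appendix~\ref{app:land}.

\section{Examples}\label{sec:examples}

\paragraph{Collapse with few label sets.}
Let the label sets be the lines of a projective plane of order $n$, each used equally often. Then $K=n^2+n+1$, and there are only $K$ distinct label sets, each of size $n+1$. Theorem~\ref{thm:main}(c) gives exact \MLab~NC. The hypothesis of \cite{li} would require all $\binom K{n+1}$ sets.

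\paragraph{Balanced single-label data do not suffice.}
Suppose that multiplicity one is balanced and that only one other multiplicity $m$ occurs. By \eqref{eq:crit} and Lemma~\ref{lem:design}, \MLab~NC fails for all penalties unless $m$ is a design. So in the UFM, the robustness to imbalanced pairs observed in \cite{li} can only be approximate. It can also fail completely.

\begin{proposition}\label{prop:square}
Let $K=4$ and $d\ge3$. Suppose that each single label occurs $n_1\ge1$ times, that each of $\{1,2\},\{2,3\},\{3,4\},\{4,1\}$ occurs $n_2\ge6n_1$ times, and that there are no other samples. For every $\lambda_b$ and every $\tau^2<n_1+2n_2$, the optimal classifier is a square:
\[
w^3=-w^1,\qquad w^4=-w^2,\qquad w^1\perp w^2,\qquad\|w^1\|=\|w^2\|>0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:square}.

\paragraph{An ETF that appears in the limit.}
Take one sample for each of $\{1\}$, $\{2\}$, $\{3\}$, $\{1,4\}$, $\{2,4\}$, $\{3,4\}$ and $\{1,2,3\}$. Then $YY^\top=2I+\one\one^\top$. The classifier fails to be an ETF for almost all penalties, by Theorem~\ref{thm:main}(d). After normalization it converges to one, by Theorem~\ref{thm:limit}(a).

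\paragraph{Failure of exact tag-wise formulas.}
Let $K=4$, use each of the six pairs once, and take single-label counts $(1,1,1,2)$. These data satisfy the coverage and nondegeneracy assumptions of \cite{ma}. Part (4) of the structural theorem there asserts, in the bias-free model, that $h_S=C_m\sum_{k\in S}\sqrt{n_k}\,u_k$. Here $n_k$ is the single-label count and $u_k=w^k/\sqrt{n_k}$. This would give $h_{\{1,2\}}=C_2(w^1+w^2)$, which by Theorem~\ref{thm:limit}(c) is false for all small weight decay.

\section{Conclusion}\label{sec:conclusion}

In the UFM, multi-label neural collapse is decided by the counts of labels and pairs within each multiplicity. Designs are exactly the training sets that collapse over a range of penalties, and nearby training sets nearly collapse.

\paragraph{Strongly correlated labels.}
Theorem~\ref{thm:limit}(b) assumes balanced pairs, and Lemma~\ref{lem:limit} gives \eqref{eq:limit} under a weaker sign condition. Proposition~\ref{prop:square} shows that \eqref{eq:limit} does not hold for all data. We do not have a closed form for the general limit.

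\paragraph{Many labels.}
We have not shown that the factor $K$ in Theorem~\ref{thm:stable}(b) is necessary, and we do not treat $d<K-1$.

\appendix

\section*{Organization of Appendices}

Appendices~\ref{app:opt}--\ref{app:land} prove Theorems~\ref{thm:main}--\ref{thm:land} in order, and Appendix~\ref{app:square} proves Proposition~\ref{prop:square}. Supporting lemmas follow the proof that first uses them. Appendix~\ref{app:land} relies only on the critical point equations in Appendix~\ref{app:notation}.

\section{Optimality Condition}\label{app:opt}

\subsection{Additional notations}\label{app:notation}

For $Z=[z_1\cdots z_N]$, let $\rho(Z)$ be the matrix with columns $y_i-m_ip(z_i)$. It is centered, nonzero, and bounded uniformly in $Z$. Write $Z=WH+b\one^\top$ and $R=[r_1\cdots r_N]=\rho(Z)$. The critical points of $f$ are the solutions of
\begin{equation}\label{eq:stat}
2N\lambda_WW=RH^\top,\qquad 2N\lambda_HH=W^\top R,\qquad b=\beta R\one .
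\end{equation}
This includes the bias-free model. At a critical point, $W$, $b$ and $Z$ are centered, and
\begin{equation}\label{eq:eig}
RR^\top W=\tau^2W,\qquad\lambda_WW^\top W=\lambda_HHH^\top .
\end{equation}
Set $T=WW^\top/(2N\lambda_H)$, so that $WH=TR$.

Let $\mathcal P$ be the cone of centered positive semidefinite $K\times K$ matrices. We use the following system in the unknowns $(T,b,Z)$, where $R=\rho(Z)$:
\begin{equation}\label{eq:S}
T\in\mathcal P,\qquad Z=TR+b\one^\top,\qquad b=\beta R\one,\qquad RR^\top\preceq\tau^2\Pi,\qquad TRR^\top=\tau^2T .
\end{equation}
If $T$ has rank $K-1$, the last equation says that $RR^\top=\tau^2\Pi$.

Finally, let $R^\circ=R^\circ(t)$ have columns $\gamma_{m_i}(t)\bar y_i$, and put $Z^\circ=tR^\circ$. Condition \eqref{eq:crit} then reads $R^\circ R^{\circ\top}=\tau^2\Pi$ and $R^\circ\one=0$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
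\emph{Part (a).} By Lemma~\ref{lem:system}, all global minimizers share the same $T$, $b$ and $R$. The matrix $T$ determines $W$ up to an orthogonal factor, and \eqref{eq:stat} then determines $H$. Each $h_i$ minimizes the strictly convex function $\mathcal L(Wh+b,y_i)+N\lambda_H\|h\|^2$, so it depends only on $S_i$.

\emph{Part (b).} Under \MLab~NC we have $T=t\Pi$ for some $t>0$, and $b=0$. Lemma~\ref{lem:response} gives $R=R^\circ$, and \eqref{eq:S} gives \eqref{eq:crit}.

Conversely, if \eqref{eq:crit} holds, then $(t\Pi,0,Z^\circ)$ solves \eqref{eq:S}. By uniqueness, every minimizer has $T=t\Pi$, $b=0$ and $R=R^\circ$. Since $W^\top\one=0$, equation \eqref{eq:stat} gives $h_i=\gamma_{m_i}W^\top y_i/(2N\lambda_H)$.

\emph{Part (c).} By Lemma~\ref{lem:design} and the identity $\|\bar y_i\|^2=m_i(K-m_i)/K$, condition \eqref{eq:crit} reduces to \eqref{eq:scalar}. The left side of \eqref{eq:scalar} decreases from $\tau_*^2$ to $0$, so there is a root when $\tau<\tau_*$. When $\tau\ge\tau_*$, the triple $(0,0,0)$ solves \eqref{eq:S}, with $R=\bar Y$.

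\emph{Part (d), finiteness.} Consider the set of $t>0$ for which
\[
\sum_m\gamma_m(t)^2\Pi A_m\Pi\in\R\Pi\qquad\text{and}\qquad\sum_m\gamma_m(t)\Pi a_m=0 .
\]
By \eqref{eq:delta}, this set is first-order definable in $(\R,+,\cdot,<,\exp)$. By Wilkie's theorem \cite{wilkie}, every subset of $\R$ definable in this structure is a finite union of points and intervals. If our set contained an open interval, Lemmas~\ref{lem:indep} and~\ref{lem:design} would make every multiplicity a design. So the set is finite. Each of its points determines one value of $\tau$ in \eqref{eq:crit}.

\emph{Part (d), measure zero.} Regard the solution of \eqref{eq:S} as a continuous function of $\tau>0$ and $\beta\ge0$, as Lemma~\ref{lem:system} permits. Fix $\bar\tau>\sup_Z\|\rho(Z)\|$. The solution at $(\bar\tau,\beta)$ has $T=0$. Call its bias $b_\beta$ and its residual $R_\beta$, and put $\tau_c(\beta)=\|R_\beta\|$. This function is positive and continuous. By uniqueness, $T(\tau,\beta)=0$ exactly when $\tau\ge\tau_c(\beta)$, and then $R=R_\beta$. The set
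\[
\Omega=\{(\tau,\beta):\beta>0,\ 0<\tau<\tau_c(\beta)\}
\]
is open and connected. Let $\mathcal E$ be the set of its points at which $T\in\R\Pi$. The map $(\lambda_W,\lambda_H,\lambda_b)\mapsto(\tau,\beta)$ is a submersion, so preimages of null sets are null. It therefore suffices to assume that $\mathcal E$ has positive measure and to deduce that every multiplicity is a design.

\emph{Step 1: $\mathcal E=\Omega$.} The set $\mathcal E$ is the zero set in $\Omega$ of $T-\frac{\tr T}{K-1}\Pi$, so it is relatively closed. By Lemma~\ref{lem:analytic}, this function is real analytic on a disc around each point of $\mathcal E$. If such a disc meets $\mathcal E$ in positive measure, the function vanishes on the whole disc. Countably many of these discs cover $\mathcal E$, so $\mathcal E$ has nonempty interior. The same observation shows that this interior is closed in $\Omega$. Hence $\mathcal E=\Omega$.

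\emph{Step 2: multiplicities $m\ne K/2$.} Fix $\tau<\tau_c(0)$ and let $\beta\to0$. By continuity, $T(\tau,0)=t(\tau)\Pi$ with $t(\tau)>0$, and the bias is zero. Lemma~\ref{lem:response} gives
\[
\sum_m\gamma_m(t(\tau))^2\,\Pi A_m\Pi=\tau^2\Pi .
\]
The continuous function $t(\tau)$ is thus injective, so its range contains an open interval. By Lemma~\ref{lem:indep}, $\Pi A_m\Pi\in\R\Pi$ for every $m$. By Lemma~\ref{lem:design}, every $m\ne K/2$ is a design.

\emph{Step 3: the multiplicity $m=K/2$.} Here $K\ge4$, and it remains to show that $\bar a=\Pi a_{K/2}$ vanishes. Suppose not. On $\Omega$ we have $RR^\top=\tau^2\Pi$. Letting $\tau\uparrow\tau_c(\beta)$ gives $R_\beta R_\beta^\top\in\R\Pi$ for every $\beta>0$.

The columns of $R_\beta$ are $\bar y_i-m_iq$, where $q=p(b_\beta)-\one/K$. By Step~2,
\[
R_\beta R_\beta^\top=\Sigma+qv^\top+vq^\top,\qquad
v=\tfrac12\Bigl(\sum_im_i^2\Bigr)q-\tfrac K2\bar a,\qquad
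b_\beta=\beta\Bigl(\bar a-q\sum_im_i\Bigr).
\]
If $q=0$, then the centered vector $b_\beta$ is zero, contrary to the last equation. So $q\ne0$. As $\beta\to0$ we have $q\to0$, so $v\ne0$ for small $\beta$. Then $qv^\top+vq^\top$ has rank one or two. But it equals $R_\beta R_\beta^\top-\Sigma\in\R\Pi$, which has rank $0$ or $K-1\ge3$. This is a contradiction.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $z,z'$ be centered and let $v=z-z'$. Then
\[
\ip{p(z)-p(z')}{v}\ge\min_kp_k(z')\cdot\frac{\|v\|^2}{1+\sqrt2\|v\|}.
\]
In particular, $\ip{\rho(Z)-\rho(Z')}{Z-Z'}<0$ for distinct centered $Z,Z'$.
\end{lemma}

\begin{proof}
The left side equals $\int_0^1\Var_{p(z'+sv)}(v)\,ds$, where $\Var_p(v)=\min_c\sum_kp_k(v_k-c)^2$. Since $v$ is centered, $\Var_p(v)\ge\|v\|^2\min_kp_k$. Since $\max_k v_k-\min_k v_k\le\sqrt2\|v\|$, we have $p_k(z'+sv)\ge p_k(z')e^{-s\sqrt2\|v\|}$. Finally, $\int_0^1e^{-sx}ds\ge1/(1+x)$ for $x\ge0$.
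\end{proof}

\begin{lemma}[Response to a classifier]\label{lem:response}
For $T\in\mathcal P$ and centered $b$, there is exactly one $Z$ with $Z=T\rho(Z)+b\one^\top$. We call $(Z,R)$, where $R=\rho(Z)$, the \emph{response} to $(T,b)$. The response to $(t\Pi,0)$ is $(Z^\circ,R^\circ)$. The responses to two pairs $(T,b)$ and $(T',b')$ satisfy
\begin{equation}\label{eq:id}
2\ip{\Delta R}{\Delta Z}=\ip{\Delta R}{(T+T')\Delta R}+\ip{\Delta T}{RR^\top-R'R'^\top}+2\ip{\Delta b}{\Delta R\,\one},
\end{equation}
where $\Delta$ denotes the unprimed quantity minus the primed one.
\end{lemma}

\begin{proof}
For existence, let $h$ minimize $\mathcal L(T^{1/2}h+b,y_i)+\frac12\|h\|^2$, and set $z_i=T^{1/2}h+b$. Stationarity gives $h=T^{1/2}r_i$, as required.

Identity \eqref{eq:id} follows from $2(TR-T'R')=(T+T')\Delta R+\Delta T(R+R')$. When $(T,b)=(T',b')$ it gives $\ip{\Delta R}{\Delta Z}\ge0$, so $Z=Z'$ by Lemma~\ref{lem:mono}.

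For $z_i=\delta_m\bar y_i$ with $m=m_i$, the residual is centered and constant on $S_i$. Outside $S_i$ it equals $-m/(me^{\delta_m}+K-m)=-\gamma_mm/K$. Hence $r_i=\gamma_m\bar y_i$ and $z_i=tr_i$.
\end{proof}

\begin{lemma}[Optimality system]\label{lem:system}
For $\tau>0$ and $\beta\ge0$, system \eqref{eq:S} has exactly one solution, and it depends continuously on $(\tau,\beta)$. If $d\ge K-1$, every global minimizer yields this solution.
\end{lemma}

\begin{proof}
A global minimizer satisfies $\|R\|\le\tau$, by Appendix~\ref{app:land}. Together with \eqref{eq:stat} and \eqref{eq:eig}, this gives \eqref{eq:S}. In particular a solution exists.

For two solutions, the last two conditions in \eqref{eq:S} give
\[
\ip{\Delta T}{RR^\top-R'R'^\top}=\ip{T}{\tau^2\Pi-R'R'^\top}+\ip{T'}{\tau^2\Pi-RR^\top}\ge0 .
\]
Also $\ip{\Delta b}{\Delta R\one}=\beta\|\Delta R\one\|^2\ge0$. By \eqref{eq:id} and Lemma~\ref{lem:mono}, $Z=Z'$. This determines $R$, then $b$, and then $T=\tau^{-2}(Z-b\one^\top)R^\top$.

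At a minimizer, $\tau^2\tr T=2N\lambda_W\|W\|_F^2\le2Nf(0,0,0)\le2NK\log K$. The solution is therefore locally bounded in $(\tau,\beta)$. The conditions \eqref{eq:S} are closed, so uniqueness implies continuity.
\end{proof}

\begin{lemma}[Analyticity]\label{lem:analytic}
The solution of \eqref{eq:S} is real analytic near every $(\tau,\beta)\in(0,\infty)^2$ at which $T$ has rank $K-1$.
\end{lemma}

\begin{proof}
By continuity, the rank remains $K-1$ nearby. There the solution satisfies
\[
Z-T\rho(Z)-\beta\rho(Z)\one\one^\top=0,\qquad\rho(Z)\rho(Z)^\top-\tau^2\Pi=0 .
\]
The left sides define an analytic map from the space of pairs (centered $Z$, centered symmetric $T$) to itself. Let $(\dot Z,\dot T)$ lie in the kernel of its derivative, and let $\dot R$ be the derivative of $\rho$ along $\dot Z$. Then
\[
\dot Z=\dot TR+T\dot R+\beta\dot R\one\one^\top,\qquad\dot RR^\top+R\dot R^\top=0 .
\]
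The second equation gives $\ip{\dot R}{\dot TR}=0$. Pairing the first with $\dot R$ yields
\[
-\sum_im_i\Var_{p(z_i)}(\dot z_i)=\ip{\dot R}{T\dot R}+\beta\|\dot R\one\|^2\ge0 .
\]
Thus $\dot Z=0$, so $\dot R=0$ and $\dot TR=0$. Since $RR^\top=\tau^2\Pi$, also $\dot T=0$. The analytic implicit function theorem now applies.
\end{proof}

\begin{lemma}[Designs]\label{lem:design}
Multiplicity $m$ is a design if and only if $\Pi A_m\Pi\in\R\Pi$ and $\Pi a_m=0$. If $m\ne K/2$, the first condition implies the second.
\end{lemma}

\begin{proof}
Being a design means that $A_m\in\operatorname{span}\{I,\one\one^\top\}$. Since $a_m$ is the diagonal of $A_m$, this implies both conditions.

Conversely, $\Pi A_m\Pi=c\Pi$ gives $A_m=cI+u\one^\top+\one u^\top$ for some $u$, and hence $a_m=c\one+2u$. If $\Pi a_m=0$, then $u$ is constant and $m$ is a design. Finally, applying $\Pi$ to the identity $A_m\one=ma_m$ gives $(K-2m)\Pi u=0$.
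\end{proof}

\begin{lemma}[Independence]\label{lem:indep}
For each $\kappa\in\{1,2\}$, the functions $\gamma_1^\kappa,\dots,\gamma_{K-1}^\kappa$ are linearly independent on every open interval in $(0,\infty)$.
\end{lemma}

\begin{proof}
By the inverse function theorem, each $\gamma_m$ is analytic on a neighborhood of $[0,\infty)$. A relation $\sum_mc_m\gamma_m^\kappa=0$ on an interval therefore holds for the Taylor series at $0$. With $x=m/K$, Lagrange inversion applied to \eqref{eq:delta} gives
\[
[t^j]\,\gamma_m^\kappa=[t^{j+\kappa}]\,\delta_m^\kappa=\frac{\kappa}{j+\kappa}\,[s^j]\bigl(1+x(e^s-1)\bigr)^{-j-\kappa}.
\]
This is a polynomial in $x$ of degree exactly $j$, with leading coefficient $\frac\kappa{j+\kappa}\binom{-j-\kappa}{j}$. Hence $\sum_mc_mP(m/K)=0$ for every polynomial $P$, and all $c_m$ vanish.
\end{proof}

\section{Stability}\label{app:stable}

For a pair $(T,b)$ with response $(Z,R)$, define
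\[
E=\frac Tt-\Pi,\qquad u=\frac{\sqrt N\,b}{t\tau},\qquad X=\frac{R-R^\circ}\tau,\qquad V=\frac{Z-Z^\circ}{t\tau}.
\]
Put $Q^\circ=R^\circ/\tau$ and $D=Q^\circ Q^{\circ\top}-\Pi$. Then $\varepsilon_2=\|D\|_F$ and $\varepsilon_1=\|Q^\circ\one\|/\sqrt N$. At the minimizer, $\eta^2=\|E\|_F^2+\|u\|^2$. Subtracting the two response equations gives
\begin{equation}\label{eq:V}
V=X+\frac{ER}\tau+\frac{u\one^\top}{\sqrt N}=(\Pi+E)X+EQ^\circ+\frac{u\one^\top}{\sqrt N}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Parts (a) and (c).} Pair \eqref{eq:V} with $X$. Since $\ip XV\le0$ and $\|R\|\le\tau$, we obtain
\[
\|X\|_F\le\|E\|_F+\|u\|\le\sqrt2\,\eta .
\]
By \eqref{eq:stat}, $H-H^\circ=\sqrt{\lambda_W/\lambda_H}\,W^\top X$. By \eqref{eq:eig}, $\sqrt{\lambda_W/\lambda_H}\|W\|=\|H\|$. This proves (c).

If $\eta<1$, then $T$ has rank $K-1$, so $RR^\top=\tau^2\Pi$. From $Q^\circ=R/\tau-X$ we get $\varepsilon_2\le2\|X\|_F+\|X\|_F^2\le5\eta$. This step is also valid in the bias-free model.

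The bias equation reads $R\one/(\tau\sqrt N)=2\lambda_bt\,u$. Hence $\varepsilon_1\le2\lambda_bt\|u\|+\|X\|_F$, which completes (a).

\emph{Part (b).} We may assume $\eta>0$. Note that $\Lambda\ge9$, so $\varepsilon<1/36$.

\emph{Step 1: localization.} For $x=(T,b)$ with response $(Z,R)$, put
\[
\mathcal G(x)=\bigl(\tau^2\Pi-RR^\top,\ 2b/\beta-2R\one\bigr).
\]
By \eqref{eq:id} and Lemma~\ref{lem:mono}, this map is monotone:
\begin{equation}\label{eq:G}
\ip{\mathcal G(x)-\mathcal G(x')}{x-x'}=\ip{\Delta R}{(T+T')\Delta R}-2\ip{\Delta R}{\Delta Z}+\tfrac2\beta\|\Delta b\|^2\ge0 .
\end{equation}
Let $x^\star$ be the optimal pair, with residual $R^\star$, and let $x^\circ=(t\Pi,0)$. By \eqref{eq:S},
\[
\ip{\mathcal G(x^\star)}{x^\star-x^\circ}=-t\tr(\tau^2\Pi-R^\star R^{\star\top})\le0 .
\]
Set $\theta=\min\{1,1/(2\eta)\}$ and $x=x^\circ+\theta(x^\star-x^\circ)$. Monotonicity along the segment gives $\ip{\mathcal G(x)}{x-x^\circ}\le0$.

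From now on $T,b,Z,R,E,u,X,V$ refer to $x$. In particular,
\[
\eta':=(\|E\|_F^2+\|u\|^2)^{1/2}=\min\{\eta,1/2\}.
\]
We have $-\ip{\mathcal G(x^\circ)}{x-x^\circ}=t\tau^2\ip DE+2\ip{R^\circ\one}{b}\le2t\tau^2\varepsilon\eta'$. Apply \eqref{eq:G} to $x$ and $x^\circ$, and divide by $t\tau^2$. This gives
\begin{equation}\label{eq:energy}
\|X\|_F^2-2\ip XV\le2\varepsilon\eta' .
\end{equation}

\emph{Step 2: a bound for each sample.} By \eqref{eq:delta}, $\delta_m$ decreases with $m$. Consequently $m\delta_m=Kt/(e^{\delta_m}-1+K/m)$ increases with $m$. Thus $\delta_m\le\delta_1\le m\delta_m$. Next,
\[
(1-\varepsilon)(K-1)t^2\tau^2\le\|Z^\circ\|_F^2\le N\delta_1^2K/4 .
\]
So $t\tau\le\delta_1\sqrt N$, and $\|u\|\le1/2$ gives $\|b\|\le\delta_1/2$.

Fix a sample $i$ of multiplicity $m$. Write $\Delta z=z_i-z_i^\circ$, $\Delta r=r_i-r_i^\circ$ and $\xi=\Delta z-t\Delta r=tEr_i+b$. Since $\ip{\Delta r}{\Delta z}\le0$, both $\|\Delta z\|$ and $t\|\Delta r\|$ are at most $\|\xi\|$. Therefore
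\[
\|\xi\|\le\tfrac12\bigl(t\|r_i^\circ\|+t\|\Delta r\|\bigr)+\|b\|\le\tfrac12\bigl(\delta_m\sqrt m+\|\xi\|+\delta_1\bigr).
\]
It follows that $\|\Delta z\|\le\|\xi\|\le2m\delta_m$.

The smallest entry of $p(z_i^\circ)$ is $\delta_m/(tK)$. Lemma~\ref{lem:mono} now gives
\[
-\ip{\Delta r}{\Delta z}\ge\frac{m\delta_m}{tK}\cdot\frac{\|\Delta z\|^2}{1+3m\delta_m}\ge\frac{\|\Delta z\|^2}{t\Lambda}.
\]
Summing over $i$ yields $-\ip XV\ge\|V\|_F^2/\Lambda$. By \eqref{eq:energy},
\begin{equation}\label{eq:energy2}
\|X\|_F^2+\tfrac2\Lambda\|V\|_F^2\le2\varepsilon\eta' .
\end{equation}

\emph{Step 3: conclusion.} Let $F=EQ^\circ+u\one^\top/\sqrt N$. Expanding the square,
\[
\|F\|_F^2=\eta'^2+\ip{E^2}{D}+\tfrac{2}{\sqrt N}\ip{EQ^\circ\one}{u}\ge(1-\varepsilon)\eta'^2 .
\]
On the other hand, \eqref{eq:V}, the Cauchy--Schwarz inequality and \eqref{eq:energy2} give
\[
\|F\|_F^2\le\bigl(\|V\|_F+\tfrac32\|X\|_F\bigr)^2\le\bigl(\tfrac\Lambda2+\tfrac94\bigr)\,2\varepsilon\eta'\le\tfrac32\Lambda\varepsilon\eta' .
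\]
Hence $\eta'\le2\Lambda\varepsilon<1/2$. This forces $\eta'=\eta$ and proves (b).
\end{proof}

\section{Vanishing Weight Decay}\label{app:limit}

Throughout this appendix $\|R\|\le\tau$, so $b=\beta R\one=O(1)$. Put $B=(\Sigma^\dagger)^{1/2}$, where $\dagger$ denotes the pseudoinverse, and $Q=[q_1\cdots q_N]=B\bar Y$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Part (a).} If $\Sigma$ is a multiple of $\Pi$, then $Q$ is a positive multiple of $\bar Y$, and Lemma~\ref{lem:limit} gives the convergence.

For the converse, put $t=\tr T/(K-1)$. Since $R\to0$, we have $\|Z\|\to\infty$. Since $\|Z-b\one^\top\|=\|TR\|\le(K-1)t\tau$, it follows that $t\tau\to\infty$. The assumed convergence $T/t\to\Pi$ then gives $\eta\to0$. By Theorem~\ref{thm:stable}(a), $\varepsilon_2\to0$. As $t\to\infty$, equation \eqref{eq:delta} gives $\delta_m\sim\log t$, so $\gamma_m/\gamma_1\to1$. Thus $(\gamma_1/\tau)^2(\Sigma+o(1))\to\Pi$. Dividing by the trace shows that $\Sigma\in\R\Pi$.

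\emph{Part (b).} Let $\mu$ be the common pair count, and let $\nu_k+\mu$ be the frequency of label $k$. Each $\nu_k$ is positive, because $k$ also occurs alone. We have
\[
YY^\top=\diag(\nu)+\mu\one\one^\top,\qquad\Sigma=\Pi\diag(\nu)\Pi,\qquad Q\one=B\nu .
\]
In particular, $\Sigma$ has rank $K-1$. For $s\ge0$ put $\omega_k=1/(\nu_k+s)$ and
\[
G_s=\diag(\omega)-\frac{\omega\omega^\top}{\one^\top\omega}.
\]
This matrix is centered, and $\Pi\diag(\nu+s\one)G_s=\Pi$. So $G_s$ inverts $\Sigma+sI$ on $\one^\perp$, and $B=\frac1\pi\int_0^\infty G_s\,s^{-1/2}ds$. Also $G_s\nu=G_s(\nu+s\one)=\one-K\omega/(\one^\top\omega)$. Hence, for $j\ne k$,
\begin{equation}\label{eq:B}
B_{jk}=-\frac1\pi\int_0^\infty\frac{\omega_j\omega_k}{\one^\top\omega}\,\frac{ds}{\sqrt s}<0,\qquad
(B\nu)_j-(B\nu)_k=\frac K\pi\int_0^\infty\frac{\omega_k-\omega_j}{\one^\top\omega}\,\frac{ds}{\sqrt s}.
\end{equation}
For $j\notin S_i$ it follows that $Q_{ji}=\sum_{k\in S_i}B_{jk}<0$. Lemma~\ref{lem:limit} now gives \eqref{eq:limit}.

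In particular, $W(h_S-\sum_{k\in S}h_{\{k\}})=O(1)$ and $\|Wh_S\|\asymp L$. By \eqref{eq:stat}, all features lie in the row space of $W$. By \eqref{eq:limit}, the nonzero singular values of $W$ have bounded ratios. Hence
\begin{equation}\label{eq:cond}
\frac{\|\xi\|}{\|h_S\|}\asymp\frac{\|W\xi\|}{L}\qquad\text{for all $\xi$ in the span of the features.}
\end{equation}
Taking $\xi=h_S-\sum_{k\in S}h_{\{k\}}$ proves (b).

\emph{Part (c).} Choose $j,l\notin S$ with $\nu_j>\nu_l$, so that $\omega_j<\omega_l$. By \eqref{eq:B}, the ratios $x_k=B_{jk}/B_{lk}$, for $k\in S$, lie in $(0,1)$. The number $\bar x=\sum_{k\in S}B_{jk}/\sum_{k\in S}B_{lk}$ is a weighted average of them. Since $|S|\ge2$,
\[
\prod_{k\in S}x_k<\min_{k\in S}x_k\le\bar x<1 .
\]
By Lemma~\ref{lem:limit} and \eqref{eq:B}, for small $\tau$ we also have
\[
b_j-b_l=\beta\tau\bigl((B\nu)_j-(B\nu)_l+o(1)\bigr)\ge0 .
\]

Consider the linear functional $\varphi(h)=(Wh)_j-(Wh)_l$. If $j,l\notin S_i$, then $Z_{ji}-Z_{li}=\log(R_{ji}/R_{li})$. Since $R/\tau\to Q$, we get
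\[
\varphi(h_S)=\log\bar x-(b_j-b_l)+o(1),\qquad\varphi(h_{\{k\}})=\log x_k-(b_j-b_l)+o(1)\quad(k\in S).
\]
These quantities are bounded, and there is $c_0>0$ such that, for small $\tau$,
\begin{equation}\label{eq:gap}
\varphi(h_S)-\sum_{k\in S}\varphi(h_{\{k\}})\ge c_0 .
\end{equation}

Let $\xi=h_S-\sum_{k\in S}\alpha_kh_{\{k\}}$ realize the distance in (c). By (b) and \eqref{eq:cond}, $W\xi=O(1)$. Hence $\sum_{k\in S}(1-\alpha_k)Wh_{\{k\}}=O(1)$. The vectors $Wh_{\{k\}}/L$, for $k\in S$, converge to distinct columns of $\Pi$. These columns are linearly independent because $|S|<K$. So $\alpha_k=1+O(1/L)$, and \eqref{eq:gap} gives $\varphi(\xi)\ge c_0-O(1/L)$. Thus $\|W\xi\|$ is bounded below, and \eqref{eq:cond} gives the claimed distance.

Finally, suppose that $h_S$ is a multiple of $\sum_{k\in S}w^k$, and take $i$ with $S_i=S$. Since $\ker W^\top=\R\one$ for small $\tau$, equation \eqref{eq:stat} makes $r_i$ a multiple of $\bar y_i$. Then $R_{ji}/R_{li}=1$. This is impossible for small $\tau$, because the ratio tends to $\bar x<1$.
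\end{proof}

The matrix $Q$ and the sign condition below are the dual certificate used for the margin problem in \cite{seli,zhao}. The lemma adds a rate and allows a bias.

\begin{lemma}\label{lem:limit}
Suppose that $\Sigma$ has rank $K-1$ and that $Q_{ji}<0$ whenever $j\notin S_i$. Then $R/\tau=Q+O(1/L)$, and \eqref{eq:limit} holds.
\end{lemma}

\begin{proof}
We have $QQ^\top=\Pi$ and $\bar Y=\Sigma^{1/2}Q$. For small $\tau$, each $(y_i-\tau q_i)/m_i$ is a positive probability vector. Let $z_i'=\Pi\log(y_i-\tau q_i)$, with the logarithm taken entrywise. Then $\rho(Z')=\tau Q$ and $Z'=L\bar Y+O(1)$.

Put $X=Q-R/\tau$. By \eqref{eq:S} and $\|QR^\top\|\le\tau$,
\[
\ip{TR}{X}=\ip{T}{QR^\top}-\tau\tr T\le0 .
\]
Together with Lemma~\ref{lem:mono}, this gives $\ip{Z'}X\le\ip ZX\le\ip{b\one^\top}X$. Hence $L\ip{\bar Y}X\le O(1)\|X\|_F$.

On the other hand, $(Q-X)(Q-X)^\top\preceq\Pi$ means that $QX^\top+XQ^\top\succeq XX^\top$. Therefore
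\[
2\ip{\bar Y}X=\ip{\Sigma^{1/2}}{QX^\top+XQ^\top}\ge\sigma\|X\|_F^2,
\]
where $\sigma>0$ is the least eigenvalue of $\Sigma^{1/2}$ on $\one^\perp$. So $X=O(1/L)$.

It follows that $z_i=\Pi\log(y_i-r_i)=L\bar y_i+O(1)$, and thus $WH=L\bar Y+O(1)$. Finally,
\[
\sqrt{\lambda_W/\lambda_H}\;WW^\top=\tau T=WH\,(R/\tau)^\top=L\bar YQ^\top+O(1)=L\Sigma^{1/2}+O(1).\qedhere
\]
\end{proof}

\section{Nonconvex Landscape Analysis}\label{app:land}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Let $(W,H,b)$ be a critical point. We show that it is a global minimizer if $\|R\|\le\tau$, and that it has a direction of negative curvature otherwise. The same proof, without the bias terms, covers the bias-free model.

Suppose $\|R\|\le\tau$. Linearize the convex loss at $Z$. Up to an additive constant, this bounds $Nf(W',H',b')$ from below by
\[
\bigl[N\lambda_W\|W'\|_F^2+N\lambda_H\|H'\|_F^2-\ip R{W'H'}\bigr]+\bigl[N\lambda_b\|b'\|^2-\ip{R\one}{b'}\bigr],
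\]
with equality at $(W,H,b)$. The first bracket is at least $(\tau-\|R\|)\|W'\|_F\|H'\|_F\ge0$, and it vanishes at $(W,H)$ by \eqref{eq:stat}. The second bracket is minimized at $b$. So the point is a global minimizer.

Suppose $\|R\|>\tau$, and let $u,v$ be top left and right unit singular vectors of $R$. The vector $u$ is centered. By \eqref{eq:eig}, it is orthogonal to the columns of $W$, which are also centered. Hence $\operatorname{rank}W\le K-2<d$. Choose a unit vector $a$ with $Wa=0$. Then $a^\top H=0$ by \eqref{eq:stat}. Along the line
\[
\bigl(W+s\lambda_W^{-1/2}ua^\top,\ H+s\lambda_H^{-1/2}av^\top,\ b\bigr),
\]
the logits change by $s^2uv^\top/\sqrt{\lambda_W\lambda_H}$ and the penalty changes by $2s^2$. Thus $f$ changes by $2s^2(1-\|R\|/\tau)+O(s^4)$, and the curvature is negative.
\end{proof}

\section{The Square Classifier}\label{app:square}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
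Let $P$ be the orthogonal projection onto the span of $(1,0,-1,0)$ and $(0,1,0,-1)$. For $t>0$ define $a,c>0$ by
\[
2a=t\bigl(1-\tanh(a/2)\bigr),\qquad 2c=t(1-\tanh c),
\]
and put $x=\tanh(a/2)$. Substitution shows that the response to $(tP,0)$ has logits $(a,0,-a,0)$ for $\{1\}$ and $(c,c,-c,-c)$ for $\{1,2\}$. The other logits are cyclic shifts of these. Hence $R\one=0$, and $RR^\top$ is a symmetric circulant matrix. With $v=\frac12(1,-1,1,-1)^\top$, we find
\[
RR^\top=\sigma_PP+\sigma_vvv^\top,\qquad\sigma_P=n_1(1-x)^2+2n_2(1-\tanh c)^2,\qquad\sigma_v=n_1(1-x^2)^2 .
\]
The increasing function $s\mapsto s/(1-\tanh s)$ equals $t/2$ at $c$ and $t/4$ at $a/2$. So $c\ge a/2$, and $1-\tanh c=2c/t\ge a/t=(1-x)/2$. Therefore
\[
\sigma_P\ge(n_1+n_2/2)(1-x)^2\ge4n_1(1-x)^2\ge\sigma_v .
\]
As $t$ runs over $(0,\infty)$, $\sigma_P$ decreases from $n_1+2n_2$ to $0$. Choose $t$ with $\sigma_P=\tau^2$. Then $T=tP$ and $b=0$ solve \eqref{eq:S}. By Lemma~\ref{lem:system}, every minimizer has $WW^\top=2N\lambda_Ht\,P$, which is the Gram matrix of a square.
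\end{proof}

\end{document}
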